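\documentclass[onecolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\supp}{supp}
\newcommand{\p}{\partial}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assm}[lemma]{Assumption}

\begin{document}

\title{A short proof of the topological characterization of\\
kinetics-independent robust perfect adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A reaction system shows robust perfect adaptation (RPA) when some of its
steady-state concentrations or fluxes are insensitive to a parameter, with no
tuning of the other parameters. Hirono, Gupta and Khammash showed that, for
deterministic systems at stable steady states, every RPA property that holds
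independently of the kinetics is represented by a buffering structure, that is,
an output-complete subnetwork of influence index zero. We give a short proof of
this theorem under its original assumptions. Conserved quantities are allowed,
and their perturbations are treated together with those of rate parameters. The
proof writes the index as a difference of two dimensions, and then subtracts the
response equations of two kinetics that differ in a single rate derivative. It
needs no second-order responses, no transitivity theorem and no block
decomposition of a matrix. Under the same assumptions we also treat adaptation
that occurs only for special kinetics. The index of the output-completed
responding subnetwork is then the local codimension of the set of rate
derivatives for which the response stays inside that subnetwork.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}

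Many biochemical systems bring certain concentrations back to their previous
values after a lasting change of conditions. Bacterial chemotaxis is a standard
example~\cite{BL97,YHSD00}. When no tuning of parameters is required, this
behavior is called robust perfect adaptation (RPA). Rate laws inside a cell are
seldom known, so it is useful to know which RPA properties follow from the
reaction network alone.

Structural sensitivity analysis~\cite{MF15} addresses questions of this kind.
Okada and Mochizuki~\cite{OM16,OM17} assigned an integer, the influence index,
to each output-complete subnetwork. Their law of localization says that if the
index vanishes, then the steady state outside the subnetwork does not respond
to parameters inside it. Such a subnetwork is called a buffering structure.
Hirono, Gupta and Khammash~\cite[Theorem~5]{HGK23} showed that this mechanism
accounts for all kinetics-independent RPA: the species and reactions influenced
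by any one parameter form, after output completion, a buffering structure.

Their proof has several stages. A formula for second derivatives of the steady
state yields the transitivity of influence. Transitivity and a second use of
the formula show that the responses to all reactions of the subnetwork are
confined to it. At two points, a cancellation between terms is excluded on the
ground that it would need fine-tuning. The index is then found by choosing
adapted bases and comparing the block shapes of an augmented matrix and its
inverse. The case of a perturbed conserved quantity is stated to be analogous.

Several other works are close to this result. Brehm and Fiedler~\cite{BF18} had
proved transitivity, for networks without conserved quantities, by
differentiating the response with respect to one rate derivative. Yamauchi
\emph{et al.}~\cite{YHOM24} proved an inverse of the law of localization, which
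recognizes buffering structures by the confinement of responses. For networks
without conserved quantities, Kuhrs, Telek and Vassena~\cite{KTV26} described
all buffering structures and all concentration responses through Murota's
combinatorial canonical form~\cite{Murota}, combined with the method of Brehm
and Fiedler. For a nonsingular Jacobian, Avram~\cite[Theorem~1]{Avram26} gave a
short proof that a given output-complete subnetwork has index zero exactly when
it confines the responses to all of its reactions.

\subsection{Main results and structure of the paper}

The purpose of this paper is to prove the theorem of Ref.~\cite{HGK23} directly
(Theorem~\ref{thm:main}). The setting is the original one: a deterministic
system at a stable positive steady state, with arbitrary kinetics and possibly
with conserved quantities.

The argument is as follows. The index of an output-complete subnetwork equals
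$\dim Y-\dim X$. Here $Y$ is spanned by the stoichiometric vectors of its
reactions, and $X$ consists of the changes of its concentrations that respect
the conservation laws. The Jacobian maps $X$ injectively into $Y$, so we only
have to show that this map is onto. Suppose that a species responds to the
parameter and is a reactant of some reaction. Change slightly the derivative of
that rate with respect to that species. The old and new responses differ by a
vector of $X$, and the Jacobian sends this vector to a nonzero multiple of the
stoichiometric vector of the reaction. This handles every reaction except
possibly the perturbed one, which is handled by the response itself.

Two ingredients come from earlier work. The idea of varying one rate derivative
is due to Brehm and Fiedler~\cite[Sec.~6]{BF18}, and our Eq.~\eqref{eq:key} is
a finite-difference form of their identity. Lemma~\ref{lem:index} is the rank
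criterion of Ref.~\cite{Avram26}, with conserved quantities allowed. Without
conserved quantities, one could also assemble a proof from the transitivity
theorem of the first reference and the localization theorem of the second. The
simplification here is to apply the variation to the index itself. We then need
neither theorem, we follow only the response to the given parameter, and
conserved quantities cost no extra step. Since the key identity has one term on
each side, no cancellation has to be excluded.

The same two spaces give a quantitative statement
(Theorem~\ref{thm:codim}). For any admissible kinetics, generic or not, the
index of the output-completed responding subnetwork is the local codimension of
the set of rate derivatives that keep the response confined. We are not aware
of an earlier statement of this fact. Its case of codimension zero gives a
second proof of Theorem~\ref{thm:main}.

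Section~\ref{sec:crs} fixes the setting, and Sec.~\ref{sec:top} introduces the
response equations and the index. Section~\ref{sec:main} proves the main
theorem and derives its standard consequences. Section~\ref{sec:tuning} treats
nonzero index, and Sec.~\ref{sec:conc} concludes. The proofs use only linear
algebra and the implicit function theorem.

\section{Chemical reaction systems and robust perfect adaptation}\label{sec:crs}

\subsection{Chemical reaction systems}

Let $\Gamma=(V,E)$ be a network with species $v_1,\dots,v_M$ and reactions
$e_1,\dots,e_N$. Its $M\times N$ stoichiometric matrix is $S$, and $\bm S_A$ is
the column belonging to $e_A$. We write $v_i\vdash e_A$ if $v_i$ is a reactant
of $e_A$. The concentrations obey
\begin{equation}
\dot{\bm x}=S\bm r ,
\end{equation}
where the rate $r_A(\bm x;k_A)$ is a $C^1$ function of the concentrations of
the reactants of $e_A$ and of a parameter $k_A$. A choice of these functions is
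a \emph{kinetics}.

Fix a matrix $D$ whose rows form a basis of $\coker S\coloneqq\ker S^\top$.
Then $\ker D=\im S$, and the components $\ell_{\bar\alpha}$ of
$\bm\ell=D\bm x$ are the conserved quantities. If there are none, $D$ has no
rows and $\ker D=\mathbb R^M$. A steady state $\bar{\bm x}$ solves
\begin{equation}\label{eq:ss}
S\bm r(\bar{\bm x};\bm k)=\bm 0,\qquad D\bar{\bm x}=\bm\ell .
\end{equation}
The \emph{system parameters} are the $k_A$ and the $\ell_{\bar\alpha}$. We
denote the steady-state fluxes by $\bar r_A$, and we collect the rate
derivatives at the steady state in the $N\times M$ matrix
$R_{Ai}\coloneqq\p r_A/\p x_i$. It lies in the vector space
\begin{equation}
\mathcal P\coloneqq\{R\in\mathbb R^{N\times M}\mid R_{Ai}=0
\text{ unless } v_i\vdash e_A\}.
\end{equation}

For a set $U$ of species or of reactions, $\mathbb R^U$ is the space of vectors
whose support is contained in $U$. Coordinate unit vectors are written
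$\bm 1_A$ and $\bm 1_{\bar\alpha}$.

\subsection{Robust perfect adaptation}

A kinetics, together with parameter values and a steady state, is called
\emph{admissible} if it satisfies the following two assumptions. We suppose
throughout that $\Gamma$ has at least one admissible system.

\begin{assm}[Stability]\label{assm:stab}
All eigenvalues of the Jacobian $SR$, restricted to $\im S$, have negative real
part.
\end{assm}

\begin{assm}[Nondegeneracy]\label{assm:nondeg}
The steady state is positive. At the steady state, $R_{Ai}\neq0$ whenever
$v_i\vdash e_A$, and $\p r_A/\p k_A\neq0$ for every $A$.
\end{assm}

These are the assumptions of Ref.~\cite{HGK23}. The last condition is implicit
there, since the response formulas divide by $\p r_A/\p k_A$. By the implicit
function theorem, an admissible steady state continues locally as a $C^1$
function of the parameters.

\begin{definition}[Influence and kinetics-independent RPA]
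A parameter $p$ \emph{influences} $v_i$ if $\p\bar x_i/\p p\neq0$ in some
admissible system, and it influences $e_A$ if $\p\bar r_A/\p p\neq0$ in some
admissible system. The influenced species and reactions form the sets $V_p$ and
$E_p$. All the others exhibit \emph{kinetics-independent RPA} with respect to
$p$. This partition of $\Gamma$ is the \emph{elementary RPA property} of $p$.
\end{definition}

We will see in Sec.~\ref{sec:response} that replacing ``some'' by ``generic''
gives the same sets. The freedom to choose the kinetics enters only through the
next observation.

\begin{lemma}\label{lem:open}
The set $\Omega$ of matrices $R$ of admissible systems is open in $\mathcal P$.
\end{lemma}

\begin{proof}
Take an admissible system and $\Delta\in\mathcal P$, and add
$\sum_i\Delta_{Ai}(x_i-\bar x_i)$ to each $r_A$, with $\bar{\bm x}$ held
constant.\footnote{If the fluxes are positive and the rate functions are
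required to stay positive, multiply $r_A$ by
$\prod_i(x_i/\bar x_i)^{\Delta_{Ai}\bar x_i/\bar r_A}$ instead. The effect at
the steady state is the same.}
Then $\bar{\bm x}$ is still a steady state, $\p r_A/\p k_A$ is unchanged, and
$R$ becomes $R+\Delta$. Both assumptions persist for small $\Delta$.
\end{proof}

Below we use only that $\Omega$ is a nonempty open subset of $\mathcal P$, and
that $SR$ maps $\ker D$ bijectively onto itself for $R\in\Omega$. The results
therefore also hold for any class of kinetics with these two properties.

\section{RPA from a topological perspective}\label{sec:top}

\subsection{Response of steady states}\label{sec:response}

Fix a parameter $p$, and let $\bm\xi=\p\bar{\bm x}/\p p$ and
$\bm\rho=\p\bar{\bm r}/\p p$. Differentiating Eq.~\eqref{eq:ss} gives
\begin{equation}\label{eq:resp}
S(R\bm\xi+\bm u)=\bm 0,\qquad D\bm\xi=\bm w,\qquad \bm\rho=R\bm\xi+\bm u,
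\end{equation}
where
\begin{equation}\label{eq:uw}
(\bm u,\bm w)=(\bm 1_B,\bm 0)\ \text{ if }p=k_B,\qquad
(\bm u,\bm w)=(\bm 0,\bm 1_{\bar\alpha})\ \text{ if }p=\ell_{\bar\alpha}.
\end{equation}
In the first case we have divided the responses by the nonzero number
$\p r_B/\p k_B$, which does not change their supports.

For $R\in\Omega$, Eq.~\eqref{eq:resp} has exactly one solution. Indeed, pick
any $\bm\eta$ with $D\bm\eta=\bm w$. The solutions are the vectors
$\bm\xi=\bm\eta+\bm\zeta$ with
\begin{equation}\label{eq:solve}
\bm\zeta\in\ker D,\qquad SR\bm\zeta=-S(R\bm\eta+\bm u),
\end{equation}
and $SR$ is a bijection of $\ker D=\im S$. By Cramer's rule, $\bm\xi(R)$ and
$\bm\rho(R)$ are rational functions of $R$ without poles in $\Omega$. A nonzero
rational function vanishes only inside a proper algebraic subset of
$\mathcal P$. Hence, for all $R$ in a dense open subset of $\Omega$,
\begin{equation}\label{eq:generic}
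\supp\bm\xi(R)=V_p,\qquad \supp\bm\rho(R)=E_p .
\end{equation}
We call such $R$ \emph{generic}. For every $R\in\Omega$, the two supports are
contained in $V_p$ and $E_p$ by definition.

\subsection{Influence index}

A subnetwork $\gamma=(V_\gamma,E_\gamma)$ is a pair of subsets of $V$ and $E$.
It is \emph{output-complete} if $E_\gamma$ contains every reaction that has a
reactant in $V_\gamma$. Its \emph{influence index}~\cite{OM16,OM17,HGK23} is
\begin{equation}\label{eq:index}
\lambda(\gamma)\coloneqq-|V_\gamma|+|E_\gamma|
-\dim(\ker S\cap\mathbb R^{E_\gamma})+\dim P_\gamma(\coker S),
\end{equation}
where $P_\gamma$ is the coordinate projection onto $\mathbb R^{V_\gamma}$. A
\emph{buffering structure} is an output-complete subnetwork with
$\lambda(\gamma)=0$. We attach to $\gamma$ the two spaces
\begin{equation}
X_\gamma\coloneqq\ker D\cap\mathbb R^{V_\gamma},\qquad
Y_\gamma\coloneqq S\,\mathbb R^{E_\gamma}
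=\operatorname{span}\{\bm S_A\mid e_A\in E_\gamma\}.
\end{equation}

\begin{lemma}\label{lem:index}
Let $\gamma$ be output-complete and let $R\in\Omega$. Then
$\lambda(\gamma)=\dim Y_\gamma-\dim X_\gamma$, and $SR$ maps $X_\gamma$
injectively into $Y_\gamma$. Consequently, $\lambda(\gamma)=0$ if and only if
$Y_\gamma\subseteq SRX_\gamma$.
\end{lemma}

\begin{proof}
The columns of $D$ indexed by $V_\gamma$ form a matrix with row space
$P_\gamma(\coker S)$. Rank--nullity therefore gives
$\dim X_\gamma=|V_\gamma|-\dim P_\gamma(\coker S)$. Applied to $S$, it gives
$\dim Y_\gamma=|E_\gamma|-\dim(\ker S\cap\mathbb R^{E_\gamma})$. The difference
is Eq.~\eqref{eq:index}. By output-completeness,
$R\,\mathbb R^{V_\gamma}\subseteq\mathbb R^{E_\gamma}$, so
$SRX_\gamma\subseteq Y_\gamma$. Finally, $SR$ is injective on $\ker D$.
\end{proof}

\section{Characterization of kinetics-independent RPA properties}\label{sec:main}

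\subsection{RPA and labeled buffering structures}

We can now prove Theorem~5 of Ref.~\cite{HGK23}, together with its version for
conserved quantities.

\begin{theorem}[Elementary RPA properties are labeled buffering
structures]\label{thm:main}
Suppose that $\Gamma$ has a system satisfying Assumptions~\ref{assm:stab}
and~\ref{assm:nondeg}, and let $p$ be a rate parameter or the value of a
conserved quantity. Let $\mathcal E_p$ be the set of reactions outside $E_p$
that have a reactant in $V_p$. Then
\begin{equation}
\gamma_p\coloneqq(V_p,\;E_p\cup\mathcal E_p)
\end{equation}
is a buffering structure.
\end{theorem}

\begin{proof}
The subnetwork is output-complete by construction. Fix a generic $R\in\Omega$,
with responses $\bm\xi$ and $\bm\rho$, and put $X=X_{\gamma_p}$. By
Lemma~\ref{lem:index}, it suffices to show that $\bm S_A\in SRX$ for every
$e_A\in E_p\cup\mathcal E_p$.

Suppose first that $e_A$ has a reactant $v_i\in V_p$, so that $\xi_i\neq0$. Add
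$t\neq0$ to the entry $R_{Ai}$, and call the new matrix $R'$. For small $t$ we
have $R'\in\Omega$, and by continuity its response $\bm\xi'$ has $\xi'_i\neq0$.
Since $R'\bm\xi'=R\bm\xi'+t\xi'_i\bm 1_A$, the equations
$S(R\bm\xi+\bm u)=\bm 0$ and $S(R'\bm\xi'+\bm u)=\bm 0$ give
\begin{equation}\label{eq:key}
SR\,(\bm\xi-\bm\xi')=t\,\xi'_i\,\bm S_A .
\end{equation}
Both responses are supported in $V_p$, and $D\bm\xi=D\bm\xi'=\bm w$. Hence
$\bm\xi-\bm\xi'\in X$, and $\bm S_A\in SRX$.

Suppose next that $e_A$ has no reactant in $V_p$. Then $e_A\in E_p$ and
$(R\bm\xi)_A=0$, so $u_A=\rho_A\neq0$. By Eq.~\eqref{eq:uw}, $\bm u=\bm 1_A$
and $\bm w=\bm 0$. Equation~\eqref{eq:resp} now says that $\bm\xi\in X$ and
$\bm S_A=-SR\bm\xi$.
\end{proof}

The \emph{labeled buffering structure} of $p$ is $\gamma_p$ together with the
label $p$ and the division of its reactions into $E_p$ and $\mathcal E_p$. It
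is built from $(V_p,E_p)$, and it returns $(V_p,E_p)$ when $\mathcal E_p$ is
discarded. This is the one-to-one correspondence between elementary RPA
properties and labeled buffering structures.

\subsection{Localization and several parameters}

The law of localization~\cite{OM16,OM17} was not used above. We derive it from
Lemma~\ref{lem:index}, so that both directions of the characterization are
available here.

Say that $p$ \emph{lies in} $\gamma$ if $\bm u\in\mathbb R^{E_\gamma}$ and
$\bm w\in D\,\mathbb R^{V_\gamma}$. For $p=k_B$, this means $e_B\in E_\gamma$.
For $p=\ell_{\bar\alpha}$, it means that $\ell_{\bar\alpha}$ can be changed,
with the other conserved quantities fixed, by altering only concentrations in
$V_\gamma$.

\begin{cor}[Law of localization and minimality]
If $p$ lies in a buffering structure $\gamma$, then all species and reactions
outside $\gamma$ exhibit kinetics-independent RPA with respect to $p$. Moreover,
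$\gamma_p$ is the smallest buffering structure in which $p$ lies.
\end{cor}

\begin{proof}
Let $R\in\Omega$, and choose $\bm\eta\in\mathbb R^{V_\gamma}$ with
$D\bm\eta=\bm w$. Then $S(R\bm\eta+\bm u)\in Y_\gamma=SRX_\gamma$, so the
solution $\bm\zeta$ of Eq.~\eqref{eq:solve} belongs to $X_\gamma$. Thus
$\bm\xi\in\mathbb R^{V_\gamma}$ and
$\bm\rho=R\bm\xi+\bm u\in\mathbb R^{E_\gamma}$. This proves
$V_p\subseteq V_\gamma$ and $E_p\subseteq E_\gamma$, and output-completeness
gives $\mathcal E_p\subseteq E_\gamma$. Finally, $p$ lies in the buffering
structure $\gamma_p$, because $\bm w=D\bm\xi$ and $\bm u=\bm\rho-R\bm\xi$.
\end{proof}

Reference~\cite{HGK23} extends the theorem to sets of parameters, using the
closure of buffering structures under union~\cite{HOMH21}. This also follows
from Lemma~\ref{lem:index}.

\begin{cor}[Several parameters]
For any set of parameters, the species and reactions influenced by at least one
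of them form, after output completion, a buffering structure.
\end{cor}

\begin{proof}
The subnetwork in question is the union $\gamma$ of the $\gamma_p$, which is
output-complete. For $R\in\Omega$, Theorem~\ref{thm:main} and
Lemma~\ref{lem:index} give
$Y_\gamma=\sum_pY_{\gamma_p}=SR\sum_pX_{\gamma_p}\subseteq SRX_\gamma$. Hence
$\lambda(\gamma)=0$.
\end{proof}

\subsection{Example}

We follow the proof on a network with a conserved quantity. An enzyme $v_2$
converts $v_1$ into $v_4$ through a complex $v_3$:
\begin{equation}
e_1:\emptyset\to v_1,\qquad e_2:v_1+v_2\to v_3,\qquad
e_3:v_3\to v_2+v_4,\qquad e_4:v_4\to\emptyset .
\end{equation}
Let $p$ be the total amount of enzyme, $\ell=x_2+x_3$. All four fluxes equal
the inflow at a steady state, so $\bm\rho=\bm 0$, and Eq.~\eqref{eq:resp} gives
\begin{equation}
\bm\xi=(-R_{22}/R_{21},\,1,\,0,\,0)^\top .
\end{equation}
Thus $V_p=\{v_1,v_2\}$, $E_p=\emptyset$ and $\mathcal E_p=\{e_2\}$. Adding $t$
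to $R_{22}$ gives $\bm\xi-\bm\xi'=(t/R_{21},0,0,0)^\top$. This vector spans
$X_{\gamma_p}$, and $SR$ sends it to $t\bm S_2$, which spans $Y_{\gamma_p}$. In
agreement with this, Eq.~\eqref{eq:index} reads
$\lambda(\gamma_p)=-2+1-0+1=0$.

\section{Nonzero index and fine-tuning}\label{sec:tuning}

\subsection{The index as a codimension}

For special kinetics, the response to $p$ can occupy fewer species than $V_p$.
The index then counts the conditions that the kinetics has to meet.

\begin{theorem}[The index counts fine-tuning conditions]\label{thm:codim}
Fix a parameter $p$ and any $R_0\in\Omega$, with responses $\bm\xi_0$ and
$\bm\rho_0$. Let $V_\gamma=\supp\bm\xi_0$, let $O$ be the set of reactions with
a reactant in $V_\gamma$, and let $E_\gamma=O\cup\supp\bm\rho_0$. Then, near
$R_0$, the set
\begin{equation}
Z\coloneqq\{R\in\Omega\mid\supp\bm\xi(R)\subseteq V_\gamma\}
\end{equation}
is a smooth submanifold of $\mathcal P$ of codimension $\lambda(\gamma)$.
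\end{theorem}

\begin{proof}
The subnetwork $\gamma$ is output-complete, and
$\bm u=\bm\rho_0-R_0\bm\xi_0\in\mathbb R^{E_\gamma}$. We can therefore define
\begin{equation}
F:\Omega\times(\bm\xi_0+X_\gamma)\to Y_\gamma,\qquad
F(R,\bm\eta)=S(R\bm\eta+\bm u).
\end{equation}
The affine space $\bm\xi_0+X_\gamma$ consists of the vectors
$\bm\eta\in\mathbb R^{V_\gamma}$ with $D\bm\eta=\bm w$. Since
Eq.~\eqref{eq:resp} has a unique solution, $F^{-1}(\bm 0)$ is the graph of
$\bm\xi$ over $Z$.

The derivative of $F$ with respect to $R$ at $(R_0,\bm\xi_0)$ is
$\Delta\mapsto S\Delta\bm\xi_0$. All components of $\bm\xi_0$ on $V_\gamma$ are
nonzero, so $\Delta\bm\xi_0$ ranges over $\mathbb R^O$ as $\Delta$ ranges over
$\mathcal P$. A reaction $e_A\in E_\gamma\setminus O$ has
$u_A=(\bm\rho_0)_A\neq0$. For such a reaction, $\bm u=\bm 1_A$ and
$\bm S_A=-SR_0\bm\xi_0\in S\,\mathbb R^O$. Hence the derivative is onto
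$Y_\gamma$.

By the implicit function theorem, $F^{-1}(\bm 0)$ is, near $(R_0,\bm\xi_0)$, a
submanifold of dimension
\begin{equation}
\dim\mathcal P+\dim X_\gamma-\dim Y_\gamma=\dim\mathcal P-\lambda(\gamma).
\end{equation}
It lies in the graph of the smooth map $\bm\xi$ over $\Omega$, and this graph
projects diffeomorphically onto $\Omega$. So $Z$ is a submanifold of the same
dimension near $R_0$.
\end{proof}

If $R_0$ is generic, then $\gamma=\gamma_p$ and $Z=\Omega$. The codimension is
zero, and we recover Theorem~\ref{thm:main}. The index has a different
geometric role in the manifold RPA of Ref.~\cite{HGK23}, where it is a
dimension in the space of concentrations.

\subsection{Example}

The sniffer system~\cite{TCN03}, in the form studied in Ref.~\cite{HGK23}, has
the rate equations
\begin{equation}
\dot x_1=r_1(x_3)-r_2(x_1,x_2),\qquad
\dot x_2=r_3(x_3)-r_4(x_2),\qquad
\dot x_3=r_5-r_6(x_3).
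\end{equation}
The response to the inflow parameter $k_5$ is
\begin{equation}
\xi_1=\frac{R_{13}R_{42}-R_{22}R_{33}}{R_{21}R_{42}R_{63}},\qquad
\xi_2=\frac{R_{33}}{R_{42}R_{63}},\qquad
\xi_3=\frac1{R_{63}} .
\end{equation}
Under mass-action kinetics, $R_{13}R_{42}=k_1k_4$ and
$R_{22}R_{33}=k_2k_3\bar x_1$. These are equal, because
$\bar x_1=k_1k_4/(k_2k_3)$, and so $v_1$ adapts. The subnetwork of
Theorem~\ref{thm:codim} is $\gamma=(\{v_2,v_3\},E)$, with
$\lambda(\gamma)=3-2=1$. Correspondingly, $Z$ is the hypersurface
$R_{13}R_{42}=R_{22}R_{33}$.

All mass-action systems of this network lie on that hypersurface. The example
thus also shows that Theorem~\ref{thm:main} can fail when only mass-action
kinetics are admitted, in which case Lemma~\ref{lem:open} does not hold.

\section{Conclusions}\label{sec:conc}

For deterministic reaction systems at stable positive steady states, the
representation of kinetics-independent RPA by buffering structures follows from
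rank--nullity and the single identity~\eqref{eq:key}. The same lines cover rate
parameters and conserved quantities. Stability is used only to make the
Jacobian invertible on the stoichiometric subspace, and the freedom of the
kinetics only to vary the rate derivatives independently.

Theorem~\ref{thm:codim} explains why the index must vanish. It counts the
conditions on the rate derivatives under which a response stays confined, and
kinetics-independent adaptation imposes no conditions. For restricted classes
such as mass action, adaptation can also occur at positive index, when the
class lies inside the corresponding submanifold. Our results do not determine
the networks for which this happens.

\end{document}
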